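# A short proof of the Res(s) lower bound for the binary k-Clique Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\mathrm{Res}(s)$ refutations of the binary $k$-Clique Formula on a random $k$-partite graph. The blocks have size $n$, a power of $2$, and the edge probability is $n^{-2(1+\epsilon)/(k-1)}$ for a fixed $0<\epsilon<1$. Dantchev, Galesi, Ghani and Martin proved a size lower bound of $n^{\Omega(k)/\mathrm d(s)}$, where $\mathrm d(s)=2^{\Theta(s^3)}$, for $k\le\log n$ and $s\le(\frac15\log\log n)^{1/3}$.

We give a short, self-contained proof of a stronger statement: with high probability, the size is $n^{\Omega(k/s^2)}$ whenever $k\ge2$ and $s\le \log n/(256\log(k\log n))$. The proof uses one random restriction, one Adversary argument and one count in the style of Paturi, Pudlák and Zane. It needs no induction on $s$, no decision trees and no translation into Resolution.

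## 1. Introduction

The claim that a graph contains a $k$-clique can be written as a CNF in two natural ways. The *unary* encoding has a variable for each candidate vertex. The *binary* encoding spells out the name of each clique member with $\log n$ bits. If the graph has no $k$-clique then both formulas are contradictions, and one asks whether they have refutations much smaller than the $n^{O(k)}$ given by exhaustive search.

For the binary encoding, Lauria, Pudlák, Rödl and Thapen [11] showed that in Resolution they need not. Dantchev, Galesi, Ghani and Martin [6], building on the conference paper [7], extended the lower bound to $\mathrm{Res}(s)$ for slowly growing $s$. Their argument descends from $\mathrm{Res}(s)$ to Resolution one level at a time, and it pays for a new random restriction at each level.

The purpose of this paper is to show that the descent is unnecessary. After a single restriction, the usual Adversary strategy for Resolution can be played on the $\mathrm{Res}(s)$ refutation itself. The resulting proof is shorter, and its loss in the exponent is only quadratic in $s$.

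## 2. Overview of the results

### 2.1. The $k$-Clique Formulas

For the unary encoding on random graphs, $n^{\Omega(k)}$ lower bounds are known in treelike Resolution [5] and regular Resolution [2]. Atserias [1] recently obtained such a bound in general Resolution, for specially constructed graphs.

For the binary encoding, de Rezende et al. [8] treat Cutting Planes and bounded-depth Resolution over parities on dense random graphs. Pang [13] derives $\mathrm{Res}(s)$ lower bounds from Polynomial Calculus degree. Applied here, his theorem would need a degree lower bound as input and would lose a factor exponential in $s$.

The result that we reprove is Theorem 4.6 of [6], in the explicit form of its Corollary 4.9. For $2\le k\le\log n$ and $s\le(\frac15\log\log n)^{1/3}$, it provides a graph from the distribution $\mathcal G^n_{k,\epsilon}$ of Section 4 whose formula requires $\mathrm{Res}(s)$ refutations of size
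$$n^{\delta(k-1)/\mathrm d(s)},\qquad\text{where }\ \delta=\frac1{2\cdot96^2}\ \text{ and }\ \mathrm d(s)=\bigl(s\,2^{s^2+3s}\bigr)^s .$$

**Our Results.** We prove the bound in the second row of the table for almost all graphs from the same distribution. It implies the first row, constants included (Corollary 4.8).

| | range of $k$ | range of $s$ | size lower bound |
|---|---|---|---|
| [6] | $2\le k\le\log n$ | $s\le(\frac15\log\log n)^{1/3}$ | $n^{\delta(k-1)/\mathrm d(s)}$ |
| Theorem 4.4 | $k\ge2$ | $s\le\dfrac{\log n}{256\log(k\log n)}$ | $n^{k/(2^{17}s^2)}$ |

Within this range our bound is superpolynomial when $s=o(\sqrt k)$. For $k=\log^2n$ it remains superpolynomial up to $s=\Omega(\log n/\log\log n)$.

### 2.2. Main technical contributions

The proof in [6] combines covering numbers, a simulation of $\mathrm{Res}(s)$ in $\mathrm{Res}(s-1)$, nested restrictions and a correlation estimate for the survival of terms. Its base case rests on the size-width tradeoff [4]. The other standard route, due to Segerlind, Buss and Impagliazzo [16], turns each line into a decision tree by induction on $s$ and then assembles a narrow Resolution refutation from the trees. We replace these steps by two observations.

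1. *The formula tolerates a very large restriction.* We may set all but about a $1/(8s)$ fraction of the bits. The vertices that remain still provide common neighbours for sets of about $k/s$ vertices, up to a constant factor.
2. *Adversary need only remember a minimal assignment falsifying the current line.* The refutation forces one such assignment to be long (Lemma 4.5). After the restriction, any fixed line is exponentially unlikely to have a long one (Lemma 4.6).

The ingredients have the following origins. The extension property and Adversary's treatment of blocks are adapted from [5, 11, 6], and we present the strategy as a family of assignments in the manner of Atserias and Dalmau [3]. Up to its constant, Lemma 4.6 is the minterm form of Håstad's Switching Lemma [9], so its statement is not new.

We prove that lemma in full, by carrying the argument of the Satisfiability Coding Lemma of Paturi, Pudlák and Zane [14] over from total to partial assignments. We have not found this derivation in the literature. The idea of comparing the weight of a restriction with that of an extension comes from Razborov's proof of the Switching Lemma [15]; see also [17].

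### 2.3. Structure of the paper

Section 3 fixes notation and records the one fact about $\mathrm{Res}(s)$ that we need. Section 4 proves the lower bound. Section 5 discusses the limits of the method.

## 3. Preliminaries

Logarithms are to base $2$, and $n\ge2$ is a power of $2$, as in [6]. A *term* is a conjunction of literals, and an *$s$-DNF* is a disjunction of terms with at most $s$ literals each.

A *restriction* is a map $\sigma$ from the variables to $\{0,1,*\}$. Variables mapped to $*$ are *free*, the others are *set*, and $|\sigma|$ is the number of set variables. We write $\rho\subseteq\sigma$ if $\sigma$ is obtained from $\rho$ by setting some free variables. We say that $\sigma$ *falsifies* a formula if the formula is false under every total extension of $\sigma$.

Apart from elementary inequalities, we use only the Chernoff bound $\Pr[Z\le \mathbb E Z/2]\le e^{-\mathbb E Z/8}$ for a binomial random variable $Z$ [12, Theorem 4.5].

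### 3.1. Res(s)

The lines of Krajíček's system $\mathrm{Res}(s)$ [10] are $s$-DNFs. With $A,B$ denoting terms, its rules are $\wedge$-introduction and cut,
$$\frac{\mathcal D_1\vee A\qquad\mathcal D_2\vee B}{\mathcal D_1\vee\mathcal D_2\vee(A\wedge B)}\,,\qquad
\frac{\mathcal D_1\vee l_1\vee\dots\vee l_m\qquad\mathcal D_2\vee(\neg l_1\wedge\dots\wedge\neg l_m)}{\mathcal D_1\vee\mathcal D_2}\,,$$
and the two weakenings
$$\frac{\mathcal D}{\mathcal D\vee A}\,,\qquad\frac{\mathcal D\vee(A\wedge B)}{\mathcal D\vee A}\,.$$
A *refutation* of a CNF derives the empty clause from its clauses, which we call *axioms*. Its *size* is the number of derived lines.

**Lemma 3.1.** *For each inference there is a set $X$ of at most $s$ variables with the following property. Every restriction that falsifies the conclusion and sets all of $X$ falsifies a premise.*

*Proof.* For $\wedge$-introduction and the second weakening, let $X$ consist of the variables of $A\wedge B$. For a cut, take those of $l_1,\dots,l_m$. For the first weakening, take $X=\emptyset$.

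Every term of a premise either occurs in the conclusion or has all its variables in $X$. A restriction as in the statement therefore determines the truth value of each premise. By soundness, these values are not all true. ∎

## 4. Res(s) and the binary $k$-Clique Formulas

Let $k\ge2$, and write
$$L=\log n,\qquad N=kL.$$
Let $G$ be a $k$-partite graph with blocks $V_1,\dots,V_k$, each a copy of $\{0,1\}^L$. The formula $\mathrm{Bin\text{-}Clique}^n_k(G)$ has $N$ variables. Of these, $\omega_{i,1},\dots,\omega_{i,L}$ belong to block $i$ and spell a vertex of $V_i$.

For every non-adjacent pair $a\in V_i$, $b\in V_j$ with $i\ne j$, the formula has one axiom. This is the clause of $2L$ literals that is false exactly when block $i$ spells $a$ and block $j$ spells $b$. A vertex of $V_i$ is *consistent* with a restriction if it agrees with all the bits that the restriction sets in block $i$.

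Fix $0<\epsilon<1$. In a random graph $G\sim\mathcal G^n_{k,\epsilon}$, vertices from different blocks are joined independently with probability
$$p=n^{-2(1+\epsilon)/(k-1)}\ \ge\ n^{-8/k}.$$

### 4.1. The property required of $G$

**Definition 4.1.** The graph $G$ is *$(t,h)$-extendable* if the following holds for every block $V_i$, every set $U$ of at most $t$ vertices outside $V_i$, and every restriction that leaves at least $h$ variables of block $i$ free: some vertex of $V_i$ is consistent with the restriction and adjacent to all of $U$.

**Lemma 4.2 (Extension Lemma).** *With probability at least $1-n^{-\epsilon k}-2^{5N}e^{-N^2}$, a graph $G\sim\mathcal G^n_{k,\epsilon}$ has no $k$-clique and is $(\lfloor kh/(16L)\rfloor,h)$-extendable for every integer $h$ with $4\log N\le h\le L$.*

*Proof.* The expected number of $k$-cliques is $n^kp^{k(k-1)/2}=n^{-\epsilon k}$.

Fix $h$, $i$, $U$ and a restriction of block $i$ as in the definition, with $|U|\le kh/(16L)$. At least $2^h$ vertices of $V_i$ are consistent with the restriction. Each of them, independently, is adjacent to all of $U$ with probability $p^{|U|}\ge2^{-h/2}$. So the probability that none is suitable is at most $\exp(-2^{h/2})\le e^{-N^2}$.

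If any $h$ is in range, then $k\le N\le n$. The number of choices of $h$, $i$, $U$ and the restriction is then at most
$$L\cdot k\cdot(kn+1)^k\cdot3^L\le n^{3k+4}\le2^{5N}.$$
A union bound finishes the proof. ∎

### 4.2. The lower bound

Given $s\ge1$, put $q=1/(8s)$. Let $\mu$ be the distribution on restrictions that independently leaves each variable free with probability $q$, and otherwise gives it a uniformly random value.

**Definition 4.3.** A *minimal falsifier of $\mathcal D$ over $\rho$* is a restriction $\sigma\supseteq\rho$ that falsifies $\mathcal D$, such that no $\sigma'$ with $\rho\subseteq\sigma'\subsetneq\sigma$ does so. Its *length* is $|\sigma|-|\rho|$.

**Theorem 4.4.** *Fix $0<\epsilon<1$, let $k\ge2$ and let $G\sim\mathcal G^n_{k,\epsilon}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $k$, the graph $G$ has no $k$-clique and the following holds. For every integer $s$ with*
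$$1\le s\le\frac{\log n}{256\log(k\log n)},$$
*every $\mathrm{Res}(s)$ refutation of $\mathrm{Bin\text{-}Clique}^n_k(G)$ has size at least $n^{k/(2^{17}s^2)}$.*

*Proof.* Take $G$ satisfying the conclusion of Lemma 4.2, and consider a refutation of size $S$. Put
$$h=\Bigl\lfloor\frac L{32s}\Bigr\rfloor,\qquad t=\Bigl\lfloor\frac{kh}{16L}\Bigr\rfloor .$$
The bound on $s$ gives $h\ge L/(64s)\ge4\log N$, so $G$ is $(t,h)$-extendable.

Draw $\rho\sim\mu$. The number of free variables in a block is binomial with mean $qL\ge4h$. It is therefore below $2h$ with probability at most $e^{-h/2}\le N^{-2}$. Hence, with probability at least $1/2$, every block has at least $2h$ free variables.

Whenever this happens, Lemma 4.5 below shows that some derived line has a minimal falsifier over $\rho$ of length greater than $th-s$. By Lemma 4.6 below, any one line has such a falsifier with probability at most $2^{-(th-s)}$. Thus
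$$S\ge2^{th-s-1}.$$

It remains to simplify this bound. We have $th\ge kh^2/(16L)-h\ge kL/(2^{16}s^2)-h$, and $h+s+1\le L$. Therefore
$$S\ge n^{k/(2^{16}s^2)-1}.$$
Also, each axiom is false on only an $n^{-2}$ fraction of all total assignments, so the refutation uses at least $n^2$ axioms. An inference has at most two premises, so $S\ge n^2/2\ge n$. Multiplying the last two lower bounds on $S$ and taking the square root gives the theorem. ∎

**Lemma 4.5 (Adversary Lemma).** *Let $G$ be $(t,h)$-extendable with $h\ge1$, and let $\rho$ leave at least $2h$ variables free in every block. Then every $\mathrm{Res}(s)$ refutation of $\mathrm{Bin\text{-}Clique}^n_k(G)$ contains a derived line that has a minimal falsifier over $\rho$ of length greater than $th-s$.*

*Proof.* Let $\sigma\supseteq\rho$. Call a block *heavy* if $\sigma$ leaves fewer than $h$ of its variables free. Call $\sigma$ *safe* if there is a clique consisting of one vertex from each heavy block, all consistent with $\sigma$. Safe restrictions have three properties.

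(a) *The restriction $\rho$ is safe. If $\sigma$ is safe and $\rho\subseteq\sigma'\subseteq\sigma$, then $\sigma'$ is safe.* Indeed, $\rho$ has no heavy blocks, and freeing variables creates none.

(b) *A safe restriction falsifies no axiom.* To falsify one, it would have to spell two non-adjacent vertices in full, and both of their blocks would be heavy.

(c) *If $\sigma$ is safe and $|\sigma|-|\rho|\le th$, then any free variable $v$ can be set so that the result is safe.* In each heavy block, $\sigma$ sets more than $h$ variables that $\rho$ leaves free. So the clique $U$ witnessing safety has at most $t$ vertices. If the block of $v$ is heavy, let $u$ be its vertex in $U$. Otherwise, extendability gives a vertex $u$ in that block that is consistent with $\sigma$ and adjacent to all of $U$. Set $v$ according to $u$. No other block becomes heavy, so the clique $U\cup\{u\}$ contains a witness that the result is safe.

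Now let $\mathcal D$ be the first line of the refutation that is falsified by some safe restriction $\sigma$. Such a line exists, because $\rho$ falsifies the empty clause. By (b), $\mathcal D$ is a derived line. By (a), we may take $\sigma$ to be a minimal falsifier of $\mathcal D$ over $\rho$.

Suppose that $|\sigma|-|\rho|\le th-s$. At most $s$ applications of (c) extend $\sigma$ to a safe restriction that sets all the variables $X$ given by Lemma 3.1. This restriction falsifies a premise of $\mathcal D$, contrary to the choice of $\mathcal D$. ∎

**Lemma 4.6 (Counting Lemma).** *Let $\mathcal D$ be an $s$-DNF, let $w$ be real and let $\rho\sim\mu$. The probability that $\mathcal D$ has a minimal falsifier over $\rho$ of length at least $w$ is at most $2^{-w}$.*

*Proof.* Let $\mathcal F$ be the set of all restrictions that falsify $\mathcal D$. For $\sigma\in\mathcal F$, call a set variable *critical* if freeing it gives a restriction outside $\mathcal F$. Let $C(\sigma)$ be the set of critical variables. We use the following inequality, which is proved afterwards.

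**Claim 4.7.** $\displaystyle\sum_{\sigma\in\mathcal F}\mu(\sigma)\,2^{|C(\sigma)|/s}\le1.$

If $\sigma$ is a minimal falsifier over $\rho$, then $\rho$ arises from $\sigma$ by freeing some set $Y\subseteq C(\sigma)$. In that case $\mu(\rho)=\mu(\sigma)\,r^{|Y|}$, where
$$r=\frac{2q}{1-q}=\frac2{8s-1}.$$
Note that $1+2r\le e^{4/(7s)}\le2^{1/s}$. The pair $(\sigma,Y)$ determines $\rho$, so the probability in question is at most
$$\sum_{\sigma\in\mathcal F}\mu(\sigma)\sum_{\substack{Y\subseteq C(\sigma)\\|Y|\ge w}}r^{|Y|}
\ \le\ 2^{-w}\sum_{\sigma\in\mathcal F}\mu(\sigma)\,(1+2r)^{|C(\sigma)|}\ \le\ 2^{-w}.$$
The first inequality uses $r^{|Y|}\le2^{-w}(2r)^{|Y|}$ and the binomial theorem. The second is Claim 4.7. ∎

*Proof of Claim 4.7.* Delete all unsatisfiable terms from $\mathcal D$, which does not change $\mathcal F$. Now $\sigma\in\mathcal F$ exactly when $\sigma$ makes some literal false in every term.

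Fix an ordering of the variables. For $\sigma\in\mathcal F$, call $v$ *forced* if there is a term whose last variable is $v$ and in which the literal on $v$ is the only one that $\sigma$ makes false. Let $f(\sigma)$ be the number of forced variables. Let $Q(\sigma)$ be the set of restrictions that agree with $\sigma$, as maps to $\{0,1,*\}$, on all the unforced variables. Forced variables are set in $\sigma$, and each of the values $0,1$ has probability below $1/2$. Hence
$$\mu(Q(\sigma))\ge\mu(\sigma)\,2^{f(\sigma)}.$$

The sets $Q(\sigma)$ are pairwise disjoint. To see this, take distinct $\sigma,\sigma'\in\mathcal F$, and let $v$ be the first variable on which they differ. Suppose that a term $T$ forces $v$ in $\sigma$. The other variables of $T$ precede $v$, so $\sigma'$ makes none of their literals in $T$ false either. It must then make the literal on $v$ false, which gives $\sigma'(v)=\sigma(v)$, a contradiction. So $v$ is unforced in $\sigma$, and by symmetry in $\sigma'$. Members of $Q(\sigma)$ and of $Q(\sigma')$ therefore differ at $v$. It follows that, for every ordering,
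$$\sum_{\sigma\in\mathcal F}\mu(\sigma)\,2^{f(\sigma)}\le1. \tag{4.1}$$

Finally, choose the ordering uniformly at random. If $v\in C(\sigma)$, then in some term the literal on $v$ is the only one that $\sigma$ makes false. With probability at least $1/s$, the variable $v$ comes last in that term and is thus forced. So $\mathbb E f(\sigma)\ge|C(\sigma)|/s$, and convexity gives $\mathbb E\,2^{f(\sigma)}\ge2^{|C(\sigma)|/s}$. Taking expectations in (4.1) proves the claim. ∎

We finish by recovering the theorem of [6] and recording what the method gives for large $s$.

**Corollary 4.8.** *Fix $0<\epsilon<1$. With probability $1-o(1)$ over $G\sim\mathcal G^n_{k,\epsilon}$, the formula $\mathrm{Bin\text{-}Clique}^n_k(G)$ is unsatisfiable and its $\mathrm{Res}(s)$ refutations have size at least*

1. *$n^{\delta(k-1)/\mathrm d(s)}$, if $2\le k\le\log n$ and $1\le s\le\log n/(512\log\log n)$;*
2. *$n^{4(\log\log n)^2}$, if $k=\log^2n$ and $1\le s\le\log n/(768\log\log n)$.*

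*For large $n$, the range in (1) contains every $1\le s\le(\frac15\log\log n)^{1/3}$.*

*Proof.* In case (1), $\log(k\log n)\le2\log\log n$, so Theorem 4.4 applies. Moreover $\mathrm d(s)\ge s\,2^{4s}\ge16s^2$, so $\mathrm d(s)/\delta\ge2^{17}s^2$.

In case (2), $\log(k\log n)=3\log\log n$, so the theorem applies again. Here $k/s^2\ge768^2(\log\log n)^2$, and $768^2>4\cdot2^{17}$. ∎

## 5. Final remarks

The two factors of $s$ in the exponent have different sources. The restriction leaves only $\Theta(\log n/s)$ free bits in a block. With so few vertices remaining, common neighbours are guaranteed only for sets of $O(k/s)$ vertices. We do not know whether either loss is necessary.

The method stops short of $s=\log n$, where the restriction would leave only a constant expected number of free bits in each block. This case is of particular interest, because a $\mathrm{Res}(\log n)$ lower bound for the binary formula gives a Resolution lower bound for the unary formula on the same graph [6, Lemma 4.1]. For $k=\log^2n$, Corollary 4.8 reaches a value of $s$ within a factor $O(\log\log n)$ of this threshold.
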